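\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Nin}{\mathcal{N}_i^{\rm in}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Speed of Trust over Directed Graphs with Sleeper Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly a directed multiagent network can stop trusting an agent that begins to attack. Any number of agents may be \emph{sleepers}, which behave legitimately until a time of their choice and attack permanently afterwards. Links provide independent observations of trust with known means, and $K$ denotes the binary Kullback--Leibler divergence between these means. Suppose that in-degrees are at most $\Delta$ and that the legitimate agents induce a strongly connected graph of diameter at most $D$. We prove that the optimal delay, in the worst case over such networks, is
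\[
(1+o(1))\,\frac{D\log\Delta+\log(1/\delta)}{K}\qquad\text{as }D,\Delta\to\infty .
\]
Here $\delta\le 1/4$ bounds the probability of trusting an attacker after the delay, and the probability of distrusting a legitimate agent in a given round is held below a fixed level of at most $1/4$. The upper bound comes from a protocol that exchanges one number per target agent and has no dependence on the network size in its delay. The lower bound holds for all protocols, on networks of size polynomial in $D$ and $\Delta$. We also show that on every strongly connected network of bounded in-degree and diameter $D\geq 2$, the optimal delay at fixed error levels is of order $D/K$. Sleepers therefore force the network to pay the statistical cost of detection at every hop, whereas against attackers that are active from the start it is paid once.
\end{abstract}

\section{Introduction}

Physical side information allows a team of agents to coordinate even when most of its members are malicious. A receiver can extract from each transmission a noisy indication of whether the sender is legitimate \cite{gil}, and accumulating these \emph{observations of trust} eventually reveals the legitimacy of every in-neighbor \cite{yemini}. On a directed graph an agent also needs to judge agents that it never hears, such as its out-neighbors. Akg\"un, Day{\i}, Gil and Nedi\'c \cite{source} showed that this can be done by propagating opinions, and their protocol is now a component of resilient distributed optimization \cite{dayi}.

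Their analysis has two stages. After a random time, all legitimate agents classify their in-neighbors correctly. From then on, correct opinions spread over links that can be believed. The bound in \cite{source} for the second stage is exponential in the diameter, and no lower bound is given. More fundamentally, the two stages are separate only because every attacker is active from the start. Suppose instead that an agent $q$ behaves well for a long time and then attacks. Its observers need time to notice, and just before they report it, they may turn as well. A link that was reliable in the past says little about the message it carries now. \textbf{\emph{The goal of this paper is to determine how fast trust can be revoked across a directed graph when the witnesses of an attack can themselves become attackers.}}

Earlier work does not cover this question. Attackers that vary their behavior over time are studied in \cite{aydin}, where agents in an undirected graph classify the neighbors that they observe directly. Sharing observations helps against a static set of attackers \cite{crowd}, which is also the setting of corruption detection \cite{amp,alweiss}. Sleeper agents motivate the trust scores for language-model agents proposed in \cite{dynatrust}. In quickest change detection, a single observer needs a delay equal to a logarithmic confidence term divided by a Kullback--Leibler divergence \cite{page,lorden}. Extensions with Byzantine sensors \cite{bayraktar,fellouris,huang} or spreading changes \cite{zou} let sensors report directly to a fusion center, so the attacker cannot intercept evidence on its way. The closest analogue of our question is interactive coding over noisy networks, where the slowdown can be made logarithmic in the degree and independent of the network size \cite{rs}. All relays are honest there.

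We assume that observations are independent with known means, that dormant agents follow the protocol, and that an agent that starts attacking never stops. With $D$, $\Delta$ and $K$ as in the abstract, our contributions are the following.
i) We give a protocol in which the credit that a link can carry grows only as fast as the evidence for its sender. Its guarantee against trusting attackers holds on every graph, at all times, and with no connectivity assumption (Theorem~\ref{thm:protocol}).
ii) For large $D$ and $\Delta$, we construct networks of polynomial size that satisfy both connectivity assumptions of \cite{source}, on which every protocol needs $(1-o(1))D\log\Delta/K$ rounds when observations are binary (Theorem~\ref{thm:hard}).
iii) We determine the optimal worst-case delay, including its leading constant, as $D$ and $\Delta$ grow (Theorem~\ref{thm:main}).
iv) We show that on every graph with binary observations, an attack can be kept almost invisible beyond a distance that grows at speed $O(\Delta^2K)$. This gives the order of the optimal delay on each strongly connected network of bounded in-degree (Theorem~\ref{thm:cone} and Corollary~\ref{cor:every}).

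\section{Problem Formulation}

Agents communicate over a directed graph $G=(V,E)$ with $N=|V|$ agents and no self-loops. A link $(j,i)$ lets $j$ send to $i$, and $i$ knows on which link a message arrives. We write $\Nin$ for the set of in-neighbors of $i$ and assume that $d_i=|\Nin|\ge1$. The agents are split into a legitimate set $\LL$ and a malicious set $\MM$. These sets are fixed and unknown, and $|\MM|$ is not restricted.

In each round $t=1,2,\dots$, every agent transmits on all of its out-links, and agent $i$ obtains an observation of trust $\alpha_{ij}(t)\in[0,1]$ for each $j\in\Nin$. The \emph{view} of an agent consists of its random seed and the messages and observations that it has received. A protocol specifies the messages of round $t$ as a function of the view through round $t-1$. It also specifies an opinion $o_{iq}(t)\in\{0,1\}$ as a function of the view through round $t$. We say that $i$ trusts $q$ at time $t$ if $o_{iq}(t)=1$.

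\begin{definition}[Activation Time]
Each agent $j$ has an activation time $\tau_j\in\{0,1,\dots,\infty\}$, with $\tau_j=\infty$ for $j\in\LL$. In rounds $t\le\tau_j$ the agent is \emph{clean} and sends the messages prescribed by the protocol. In rounds $t>\tau_j$ it is \emph{active} and sends arbitrary messages. An adversary chooses the activation times of malicious agents and the messages of active agents, using everything that has happened so far.
\end{definition}

The attack model of \cite{source} is the case $\tau_j=0$ for all $j\in\MM$.

\begin{assumption}[Connectivity]\label{as:graph}
The subgraph $G_\LL$ induced by $\LL$ is strongly connected and has diameter at most $D$.
\end{assumption}

\begin{assumption}[Observations of Trust]\label{as:obs}
Each link $e=(j,i)$ carries two sequences $(\alpha^\LL_e(n))_{n\ge1}$ and $(\alpha^\MM_e(n))_{n\ge1}$ with values in $[0,1]$. All of these variables are mutually independent. Their means are $p_\LL$ and $p_\MM$ respectively, where $0<p_\MM<p_\LL<1$ are known. Agent $i$ observes $\alpha_{ij}(t)=\alpha_e^\LL(t)$ if $t\le\tau_j$, and $\alpha_{ij}(t)=\alpha_e^\MM(t-\tau_j)$ otherwise.
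\end{assumption}

In the notation of \cite{source}, $p_\LL=1/2+E_\LL$ and $p_\MM=1/2+E_\MM$. As in that paper, only the means are specified. We additionally require that they be known and that different links be independent. We do not require that each malicious agent have a legitimate observer.

\begin{definition}[Revocation Delay]\label{def:delay}
Fix $D$ and error levels $\delta,\varepsilon\in(0,1/4]$. A protocol on $G$ has \emph{delay} $T$ if, under Assumptions~\ref{as:graph} and~\ref{as:obs}, for every $\LL$, every adversary, and all $i\in\LL$, $q\in V$ and $t\ge0$,
\begin{align*}
\Pr\big(\tau_q\le t-T\text{ and }o_{iq}(t)=1\big)&\le\delta,\\
\Pr\big(o_{iq}(t)=0\big)&\le\varepsilon\quad\text{if }q\in\LL.
\end{align*}
Let $T^*_G(D)$ be the least integer delay of any protocol on $G$. Let $T^*(D,\Delta)$ be its supremum over graphs with in-degrees at most $\Delta$.
\end{definition}

\begin{problem}
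Determine $T^*(D,\Delta)$ and find a protocol that attains it.
\end{problem}

In the lower bounds, a protocol may depend on $G$, send messages of any length, and use correlated random seeds that are independent of $\LL$ and of the observations. The active agents in these bounds lie only about their own observations, so signatures would not help.

\section{Learning Protocol}

Define the score of an observation, and its mean for a clean sender, by
\[
\ell(\alpha)=\alpha\log\frac{p_\LL}{p_\MM}+(1-\alpha)\log\frac{1-p_\LL}{1-p_\MM},
\qquad K=\ell(p_\LL)>0 .
\]
Logarithms are natural. The protocol has a parameter $\eta\in(0,1)$, and we set
\[
\theta=1-\eta,\qquad \lambda=\theta K,\qquad c_i=\frac1\theta\log\frac{2d_i}{\eta}.
\]

Agent $i$ keeps a real number $x_{iq}(t)$, the \emph{credit} of $q$, for every $q\in V$. In round $t$ it sends the vector $(x_{iq}(t-1))_{q\in V}$ to its out-neighbors. Its own credit grows at a constant rate: $x_{ii}(t)=\lambda t$. For $q\ne i$ and $j\in\Nin$, let $\hat x_{jq}(t-1)$ be the value that $i$ receives from $j$ in round $t$, where a malformed value is read as $0$. Starting from $y_{ijq}(0)=0$ and $x_{iq}(0)=-c_i$, agent $i$ computes
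\begin{align}
y_{ijq}(t)&=\min\big\{\,y_{ijq}(t-1)+\ell(\alpha_{ij}(t)),\ \hat x_{jq}(t-1)\,\big\},\label{eq:y}\\
x_{iq}(t)&=\max_{j\in\Nin}y_{ijq}(t)-c_i.\label{eq:x}
\end{align}
Given a target delay $T$, it sets $o_{ii}(t)=1$ and, for $q\neq i$,
\begin{equation}\label{eq:o}
o_{iq}(t)=1\quad\Longleftrightarrow\quad x_{iq}(t)>\lambda(t-T)+\theta^{-1}\log(1/\delta).
\end{equation}

The credit of $q$ plays the role of a heartbeat counter \cite{heartbeat}. Rule \eqref{eq:y} is a CUSUM recursion \cite{page} whose reflecting barrier is the report of the neighbor. A neighbor can lower the credit on its link at once, but can raise it only by producing evidence that it is clean. An active neighbor therefore gains only through lucky observations, and the toll $c_i$ pays for the luckiest of the $d_i$ links. Rules \eqref{eq:y} and \eqref{eq:x} use no parameter of the graph other than the in-degree of the agent that runs them.

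\section{Analysis}

We first show that the credit of an active agent stops growing, and that the credit of a legitimate agent keeps up with time. We then develop two attacks. The first hides a legitimate relay among decoys, and the second activates each witness just before it would reveal anything. Section~\ref{sec:main} combines these tools.

\subsection{Notation}

Let $P_\LL$ and $P_\MM$ be the Bernoulli laws with means $p_\LL$ and $p_\MM$. We call the observations \emph{binary} if they have these laws. In that case $\ell$ is the log-likelihood ratio, and $K$ is the Kullback--Leibler divergence of $P_\LL$ from $P_\MM$. We write $\TV$ for total variation distance.

Fix a number $b$ with $(\ell(1)-\ell(0))^2\le4bK$. Our constants depend on the means only through $b$, so the results are uniform as the observations become weak. For example, if $p_\LL=1/2+\gamma$ and $p_\MM=1/2-\gamma$ with $\gamma\le1/4$, then $b=3$ is valid, and $K\sim8\gamma^2$ as $\gamma\to0$. Since $\ell(0)<0$, we have $K\le\ell(1)-\ell(0)$, and hence $K\le4b$.

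We use two moment bounds. If $\alpha\in[0,1]$ has mean $p_\MM$, convexity gives
\begin{equation}\label{eq:M}
\EE\, e^{\ell(\alpha)}\le\EE\Big[\alpha\frac{p_\LL}{p_\MM}+(1-\alpha)\frac{1-p_\LL}{1-p_\MM}\Big]=1 .
\end{equation}
If it has mean $p_\LL$, Hoeffding's lemma gives
\begin{equation}\label{eq:L}
\EE\, e^{s(\ell(\alpha)-K)}\le e^{s^2bK/2}\qquad\text{for all }s\in\mathbb R .
\end{equation}
We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.

\subsection{The Credit of an Active Agent}

\begin{lemma}\label{lem:safe}
For each agent $i$ there is a random variable $\Gamma_i\ge0$, determined by the sequences $\alpha^\MM_e$, such that $\Pr(\Gamma_i>z)\le e^{-\theta z}$ for all $z\geq 0$ and, for every adversary,
\[
x_{iq}(t)\le\lambda\tau_q+\Gamma_i\qquad\text{for all }q\in V\text{ and all }t\le\tau_i .
\]
\end{lemma}

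\begin{proof}
For each link put $Z_e=\sup_{n\ge0}\sum_{r=1}^n\ell(\alpha^\MM_e(r))\ge0$. These variables are independent. By \eqref{eq:M} and Ville's inequality, $\Pr(Z_e>z)\le e^{-z}$, so $\EE e^{\theta Z_e}\le1/\eta$. For a directed walk $\omega=(u_0,\dots,u_k)$ with $u_k=i$, let $E(\omega)$ be its set of distinct links, and define
\[
F(\omega)=\sum_{e\in E(\omega)}Z_e-\sum_{r=1}^kc_{u_r},\qquad \Gamma_i=\sup_\omega F(\omega).
\]
The walk of length zero is included and has value $0$. We have $\EE e^{\theta F(\omega)}\le\prod_{r=1}^k(2d_{u_r})^{-1}$. Summed over all walks of length $k$ that end at $i$, these products give $2^{-k}$. Markov's inequality and a sum over $k\ge1$ prove the tail bound.

To bound $x_{iq}(t)$, we trace it backwards through pairs $(u,s)$ with $s\le\tau_u$, starting at $(i,t)$. If $u=q$, stop; the value is $\lambda s\le\lambda\tau_q$. If $u\ne q$ and $s=0$, stop; the value is negative. Otherwise let $j$ attain the maximum in \eqref{eq:x} for $x_{uq}(s)$, and put $e=(j,u)$ and $s'=\min\{s,\tau_j\}$. Using the first term of \eqref{eq:y} in rounds $s'+1,\dots,s$ gives
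\[
x_{uq}(s)\le y_{ujq}(s')+Z_e\mathbf 1_{\{\tau_j<s\}}-c_u .
\]
If $s'=0$, then $y_{ujq}(s')=0$ and we stop. If $s'\ge1$, then $j$ is clean in round $s'$, so $y_{ujq}(s')\le x_{jq}(s'-1)$, and we continue from $(j,s'-1)$.

Time decreases at each step, so the trace ends, and its links form a walk $\omega$ into $i$. After a link out of $j$ has been used, the current time stays below $\tau_j$. Hence each $Z_e$ is collected at most once, even if the walk repeats $e$. Adding the inequalities gives $x_{iq}(t)\le\lambda\tau_q+F(\omega)$.
\end{proof}

\subsection{Propagation Along a Clean Path}

Along a path of clean agents, rule \eqref{eq:y} behaves like a series of queues, and its backlog is a last-passage time as in \cite{glynn}. The next lemma bounds the backlog by a constant per hop. This constant does not grow as $K\to0$.

\begin{lemma}\label{lem:live}
Let $\pi=(u_0,\dots,u_d)$ be a directed path from $q$ to $i$, and let $t\ge0$. There is a random variable $U_\pi(t)\ge0$, determined by the sequences $\alpha^\LL_e$, with $\EE\exp(\frac\eta bU_\pi(t))\le e^{4d}$ and the following property. Whenever all agents of $\pi$ are clean in round $t$,
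\[
x_{iq}(t)\ge\lambda t-\sum_{k=1}^d(c_{u_k}+\lambda)-U_\pi(t).
\]
\end{lemma}

\begin{proof}
Put $g=\eta K$, $v=bK$ and $a=g/v=\eta/b$. For the $k$th link $e_k$ of $\pi$, let $X_k(n)=\lambda-\ell(\alpha^\LL_{e_k}(n))$ for $n\ge1$ and $X_k(n)=-g$ for $n\le0$. These variables have mean $-g$. Write $X_k(s,s']=\sum_{n=s+1}^{s'}X_k(n)$. Define $U_0\equiv0$, $U_k(s')=0$ for $s'<0$, and
\[
U_k(s')=\max_{0\le s\le s'}\big\{U_{k-1}(s-1)+X_k(s,s']\big\}\ \geq 0\qquad\text{for }s'\ge0 .
\]
For $0\le s'\le t$, unrolling \eqref{eq:y} on $e_k$ gives
\[
\lambda s'-y_{u_ku_{k-1}q}(s')=\max\Big\{X_k(0,s'],\ \max_{1\le s\le s'}\big(\lambda s-x_{u_{k-1}q}(s-1)+X_k(s,s']\big)\Big\}.
\]
By \eqref{eq:x} and induction on $k$, it follows that $\lambda s'-x_{u_kq}(s')\le\sum_{r=1}^k(c_{u_r}+\lambda)+U_k(s')$. We take $U_\pi(t)=U_d(t)$.

It remains to bound the moment. Let $m=\lceil v/g^2\rceil$, and let $A_k$ be the supremum of $\EE\exp(a\max_{s\in I}U_k(s))$ over intervals $I$ of $m$ consecutive integers. Fix such an $I$. For $r\ge0$ put $I_r=I-rm$ and
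\[
Y_r=\max\{X_k(s,s']:\ s\in I_r,\ s'\in I,\ s\le s'\}.
\]
Then $\max_IU_k\le\max_{r\ge0}\{\max_{s\in I_r}U_{k-1}(s-1)+Y_r\}$. Since $X_k$ is independent of $U_{k-1}$,
\begin{equation}\label{eq:rec}
\EE\exp\big(a\max_IU_k\big)\le A_{k-1}\sum_{r\ge0}\EE e^{aY_r}.
\end{equation}

By \eqref{eq:L}, $\EE e^{2aX_k(n)}\le1$ and $\EE e^{aX_k(n)}\le e^{-g^2/(2v)}$. For $r\ge1$, $Y_r$ is a sum of three independent terms: a maximal suffix sum in $I_r$, the sum of the $(r-1)m$ variables between the two intervals, and a maximal prefix sum in $I$. By Ville's inequality, each of the two maxima exceeds $z\geq 0$ with probability at most $e^{-2az}$. Each therefore has exponential moment at most $2$ at parameter $a$. Thus $\EE e^{aY_r}\le4e^{-(r-1)/2}$.

For $r=0$, let $S_0=0,S_1,\dots,S_{m-1}$ be the partial sums of the centered variables $X_k(n)+g$ over the last $m-1$ points of $I$. Then $Y_0\le\max_nS_n+\max_n(-S_n)$. Doob's $L^2$ inequality gives
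\[
\EE \exp\big(2a\max_n(\pm S_n)\big)\le4e^{2a^2v(m-1)}\le4e^2,
\]
so $\EE e^{aY_0}\le4e^2$ by Cauchy--Schwarz. The sum in \eqref{eq:rec} is at most $4e^2+4/(1-e^{-1/2})<e^4$. As $A_0=1$, we obtain $A_d\le e^{4d}$.
\end{proof}

\subsection{Hiding a Legitimate Relay Among Decoys}\label{sec:decoy}

In this subsection and the next, observations are binary. We start with the cost of finding one clean sender among $w$ senders. The proof is the standard truncated second-moment argument for sparse alternatives; see \cite{ingster}.

\begin{lemma}\label{lem:needle}
Let $\eta\in(0,1/8)$ and $\xi=\min\{\eta/2,\ \eta^2/(2b)\}$, and let $n\geq1$ satisfy $nK\le(1-2\eta)\log w$. Consider two laws on $w\times n$ binary arrays. Under the first, all entries are independent with law $P_\MM$. Under the second, one uniformly chosen row has independent $P_\LL$ entries instead. Their total variation distance is at most $2w^{-\xi}$.
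\end{lemma}

\begin{proof}
Let $\Lambda_j$ be the exponential of the sum of the scores in row $j$. The density of the second law with respect to the first is $w^{-1}\sum_j\Lambda_j$. Put $\Lambda_j'=\Lambda_j\mathbf 1_{\{\Lambda_j\le w^{1-\eta}\}}$, and take expectations under the first law. The $\Lambda'_j$ are independent and have variance at most $w^{1-\eta}$. Moreover, $\rho=\EE(\Lambda_j-\Lambda_j')$ is the probability that $n$ scores with law $P_\LL$ sum to more than $(1-\eta)\log w$. By \eqref{eq:L},
\[
\rho\le\exp\Big(-\frac{(\eta\log w)^2}{2nbK}\Big)\le w^{-\eta^2/(2b)}.
\]
Therefore $\TV=\frac12\EE|w^{-1}\sum_j\Lambda_j-1|\le\frac12w^{-\eta/2}+\rho\le2w^{-\xi}$.
\end{proof}

We now build a network in which this cost must be paid $R$ times in succession. Fix integers $\kappa,h\ge2$ and $R,n\ge1$, and let $w=\kappa^h$.

\paragraph{The network.}
It consists of an agent $i$ and two identical halves $H_1,H_2$. Each half contains trees numbered $0,\dots,R$. For $r\ge1$, tree $r$ is a complete $\kappa$-ary tree of depth $h$ with links directed towards the root. Its $w$ agents at depth $h$ are called \emph{leaves}. Tree $0$ is the same tree with these $w$ agents removed. All agents of a half other than leaves are called \emph{inner}; in particular, all of tree $0$ is inner. The remaining links are as follows.
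\begin{itemize}
\item Within each half, the root of tree $r-1$ sends to every leaf of tree $r$, and the root of tree $R$ sends to $i$.
\item Agent $i$ sends to every inner agent.
\item There are \emph{cross links} between the halves. Each inner agent sends to its twin in the other half. Each leaf of tree $r$ sends to the agent that occupies its parent's position in tree $r-1$ of the other half.
\end{itemize}
Give the inner agents of tree $r$ the \emph{deadline} $rn$, and give its leaves the deadline $(r-1)n$. The two ends of a link have the same deadline, except for links at $i$ and links from a leaf to its parent. We call rounds $(r-1)n+1,\dots,rn$ \emph{window $r$}.

\paragraph{The two modes.}
In a \emph{genuine} half, one leaf of each tree $r\ge1$ is chosen uniformly and independently. The chosen leaves and the inner agents are legitimate. Each other leaf is malicious, has its deadline as activation time, and nevertheless keeps following the protocol.

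In a \emph{counterfeit} half, every agent is malicious and has its deadline as activation time. It keeps running the protocol, but after its deadline it feeds the protocol invented observations. These are independent $P_\MM$ values on cross links, and independent $P_\LL$ values on all other links except those from a leaf to its parent. For the latter links in tree $r$, the adversary takes the $w\times n$ array that the parents observed in window $r$. It draws a leaf from the posterior law of the special row under the second law of Lemma~\ref{lem:needle}. From then on it uses $P_\LL$ values for that leaf and $P_\MM$ values for the others.

In scenario $\mathsf S_1$, $H_1$ is genuine and $H_2$ is counterfeit. Scenario $\mathsf S_2$ is the reverse. In scenario $\mathsf S_0$ both are counterfeit. Agent $i$ is always legitimate. The \emph{record} of a half is the array of all observations, real or invented, that its agents feed to the protocol.

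\begin{lemma}\label{lem:network}
Suppose that $n$ and $w$ satisfy the hypothesis of Lemma~\ref{lem:needle}.
\begin{enumerate}
\item In-degrees are at most $2\kappa+2$, and $N\le4(R+1)w+1$.
\item In $\mathsf S_1$ and $\mathsf S_2$, the graph $G_\LL$ is strongly connected with diameter at most $(R+1)(h+1)+1$, and every malicious agent has a legitimate out-neighbor.
\item In all three scenarios, the view of $i$ is the same function of four independent objects: the two records, the observations of $i$, and the collection of seeds. The record of a genuine half has a law $\mu$ and that of a counterfeit half has a law $\mu'$, with $\TV(\mu,\mu')\le2Rw^{-\xi}$.
\item The observations of $i$ are independent and have law $P_\LL$, except that those of a counterfeit half have law $P_\MM$ after round $Rn$.
\end{enumerate}
\end{lemma}

\begin{proof}
An inner agent hears at most $\kappa$ children, $\kappa$ leaves of the other half, its twin, and $i$. A leaf hears one agent and $i$ hears two. Each tree has at most $2w$ agents. This proves part~1.

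In a genuine half, every legitimate agent reaches $i$ through the chosen leaves in at most $h+R(h+1)$ steps. Agent $i$ reaches every legitimate agent in at most two steps. Malicious leaves of the genuine half are observed by their parents. Every agent of the counterfeit half has a cross link to an inner agent of the genuine half. This proves part~2.

In all scenarios every agent, active or not, runs the protocol on its recorded values. So the view of $i$ is a fixed function of the four objects. Consider the record of a genuine half, whose other half is counterfeit. Cross links show $P_\LL$ through their deadline and $P_\MM$ afterwards. Links from leaves to parents in tree $r$ show $P_\LL$ before window $r$. From that window on, they show $P_\LL$ for the chosen leaf and $P_\MM$ for the others. All other links show $P_\LL$. This defines $\mu$.

Now consider a counterfeit half. On any link other than one from a leaf to its parent, the sender is clean through the deadline of the receiver, whatever the mode of the other half. Later values are invented with the law that they have under $\mu$. On the links from leaves to parents in tree $r$, the array in window $r$ has the first law of Lemma~\ref{lem:needle}, whereas under $\mu$ it has the second. Given this array, the remaining entries on these links have the same conditional law as under $\mu$. Different trees are independent, so $\TV(\mu,\mu')\le2Rw^{-\xi}$. Each record uses only the sequences on links into its half and the random choices made for that half. This gives the independence in part~3. Part~4 holds because the last roots have deadline $Rn$.
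\end{proof}

\subsection{Hiding an Activation}

The second attack requires a witness to pass off observations of an active agent as observations of a clean one. The next lemma does this exactly, while typically leaving the first order-$1/K$ observations untouched. The time $\sigma$ below is modeled on the last maximum of a likelihood ratio in Williams' path decomposition \cite{williams,ny}.

\begin{lemma}\label{lem:cover}
There is a randomized online rule that reads independent $P_\MM$ values $\alpha(1),\alpha(2),\dots$ and produces values $\tilde\alpha(1),\tilde\alpha(2),\dots$ and a stopping time $\sigma\ge1$ such that
\begin{enumerate}
\item $\tilde\alpha(n)=\alpha(n)$ for all $n<\sigma$;
\item the values $\tilde\alpha(n)$ are independent with law $P_\LL$;
\item $\Pr(\sigma\le n)\le4\sqrt{nK}$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a binary word $\mathbf w$, let $P_\LL(\mathbf w)$ and $P_\MM(\mathbf w)$ be its probabilities under the product laws. Let $m(\mathbf w)$ be the minimum of $P_\LL/P_\MM$ over all prefixes of $\mathbf w$, including the empty word and $\mathbf w$ itself. Put
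\[
A(\mathbf w)=P_\MM(\mathbf w)\,m(\mathbf w),\qquad B(\mathbf w)=P_\LL(\mathbf w)-A(\mathbf w)\ge0 .
\]
Suppose that the first $n$ outputs form the word $\mathbf w$. If $\sigma>n$, read $\zeta=\alpha(n+1)$. With probability $m(\mathbf w\zeta)/m(\mathbf w)$ output $\zeta$, and otherwise set $\sigma=n+1$. Whenever $\sigma\le n+1$, output instead a symbol $\zeta'\in\{0,1\}$ drawn with probability proportional to $B(\mathbf w\zeta')$.

We claim that the output starts with $\mathbf w$ and $\sigma>n$ with probability $A(\mathbf w)$, and that it starts with $\mathbf w$ and $\sigma\le n$ with probability $B(\mathbf w)$. This is true for $n=0$. If it is true for $n$, then the first probability for $\mathbf w\zeta$ is $A(\mathbf w)P_\MM(\zeta)m(\mathbf w\zeta)/m(\mathbf w)=A(\mathbf w\zeta)$. The event that the output starts with $\mathbf w$ and $\sigma\le n+1$ then has probability
\[
P_\LL(\mathbf w)-A(\mathbf w0)-A(\mathbf w1)=B(\mathbf w0)+B(\mathbf w1),
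\]
and the rule divides it as claimed. Since $A+B=P_\LL$, parts 1 and 2 follow.

Let $\Lambda_k=\exp\sum_{r\le k}\ell(\alpha(r))$, which is a martingale with $\Lambda_0=1$. By the claim, $\Pr(\sigma>n)=\EE\min_{0\le k\le n}\Lambda_k$. The process $(1-\sqrt{\Lambda_k})_+$ is a submartingale by convexity, and $1-\Lambda_k\le2(1-\sqrt{\Lambda_k})_+$. Doob's $L^2$ inequality gives
\[
\Pr(\sigma\le n)\le2\,\EE\max_{k\le n}\big(1-\sqrt{\Lambda_k}\big)_+\le4\Big(2-2\,\EE\sqrt{\Lambda_n}\Big)^{1/2}.
\]
Finally, $\EE\sqrt{\Lambda_n}$ equals the mean of $\Lambda_n^{-1/2}$ under $P_\LL$. By Jensen's inequality this is at least $e^{-nK/2}\ge1-nK/2$, which proves part~3.
\end{proof}

\subsection{Main Results}\label{sec:main}

We begin with the guarantees of the protocol.

\begin{theorem}[Revocation on any graph]\label{thm:protocol}
Let Assumption~\ref{as:obs} hold, let the agents run \eqref{eq:y}--\eqref{eq:o}, and let $i\in\LL$. The following statements hold for every graph and every adversary.
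\begin{enumerate}
\item With probability at least $1-\delta$, we have $o_{iq}(t)=0$ for all $q\in V$ and all $t\ge\tau_q+T$.
\item Suppose that $(u_0,\dots,u_d)$ is a path of legitimate agents from $q$ to $i$, and that
\begin{equation}\label{eq:T}
T\ \ge\ d+\frac{\sum_{k=1}^d\log(2d_{u_k}/\eta)+\log(1/\delta)}{(1-\eta)^2K}+\frac{b\,(4d+\log(1/\varepsilon))}{\eta(1-\eta)K}.
\end{equation}
Then $\Pr(o_{iq}(t)=0)\le\varepsilon$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $z=\theta^{-1}\log(1/\delta)$. By Lemma~\ref{lem:safe}, $\Gamma_i\le z$ with probability at least $1-\delta$. On this event, $t\ge\tau_q+T$ implies $x_{iq}(t)\le\lambda(t-T)+z$, which proves part~1. Condition \eqref{eq:T} says that
\[
\lambda T\ge z+\sum_{k=1}^d(c_{u_k}+\lambda)+\frac b\eta\big(4d+\log(1/\varepsilon)\big).
\]
By Lemma~\ref{lem:live}, $o_{iq}(t)=0$ then forces $\frac\eta bU_\pi(t)\ge4d+\log(1/\varepsilon)$. Markov's inequality proves part~2.
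\end{proof}

The same credits give the almost sure learning sought in \cite{source}, now in the presence of sleepers and with no knowledge of the diameter.

\begin{corollary}[Almost sure learning]
Let Assumption~\ref{as:obs} hold and let $G_\LL$ be strongly connected. Replace the threshold in \eqref{eq:o} by $\lambda t/2$. Then almost surely, for all large $t$, every legitimate agent trusts all of $\LL$ and trusts no agent $q$ with $\tau_q<\infty$.
\end{corollary}

\begin{proof}
If $\tau_q<\infty$, then $x_{iq}(t)$ is almost surely bounded above by Lemma~\ref{lem:safe}. If $q\in\LL$, then $\Pr(x_{iq}(t)\le\lambda t/2)$ decays exponentially in $t$ by Lemma~\ref{lem:live}, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{remark}[Adaptive corruption]
Lemmas~\ref{lem:safe} and~\ref{lem:live} are pathwise, so they remain valid if the adversary may corrupt any agent during the run. Part~1 of Theorem~\ref{thm:protocol} then holds for as long as $i$ is clean. For part~2, apply Lemma~\ref{lem:live} to each path into $i$ with error $\varepsilon\prod_k(2d_{u_k})^{-1}$. These errors sum to at most $\varepsilon$. After adding $\frac{b}{\eta\lambda}\sum_k\log(2d_{u_k})$ to \eqref{eq:T}, it therefore suffices that some path satisfying this condition is still clean at time $t$.
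\end{remark}

Next we show that the time $\log\Delta/K$ per hop cannot be improved in general.

\begin{theorem}[Hard networks]\label{thm:hard}
Let the observations be binary. For each $\eta\in(0,1)$ there is $C=C(\eta,b)$ with the following property. For all $D,\Delta\ge C$ there are a graph with in-degrees at most $\Delta$ and $N\le(D\Delta)^C$, agents $i,q_1,q_2$, and two randomized scenarios such that
\begin{enumerate}
\item in both scenarios, $i\in\LL$, Assumption~\ref{as:graph} holds, every malicious agent has a legitimate observer, and all activation times are fixed before the first round;
\item in the first scenario $q_1\in\LL$ and $\tau_{q_2}=0$, and in the second $q_2\in\LL$ and $\tau_{q_1}=0$;
\item for every protocol, the two laws of the view of $i$ through round $\lfloor(1-\eta)D\log\Delta/K\rfloor$ are within total variation distance $1/D$.
\end{enumerate}
\end{theorem}

\begin{proof}
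It suffices to prove the statement for $\eta<1/8$ with $1-5\eta$ in place of $1-\eta$. We use the network of Section~\ref{sec:decoy} and the scenarios $\mathsf S_1,\mathsf S_2$, with $q_j$ the root of tree $0$ in $H_j$. Take $\kappa=\lfloor\Delta/2\rfloor-1$, which is at least $\Delta/4$ for $\Delta\ge6$. Let $h$ be the least integer with $h\ge1/\eta$ and $\kappa^{h\xi}\ge4D^2$. Set
\[
R=\Big\lfloor\frac{D-1}{h+1}\Big\rfloor-1,\qquad n=\Big\lfloor\frac{(1-2\eta)h\log\kappa}{K}\Big\rfloor .
\]
We have $h\le1+1/\eta+\xi^{-1}\log_2(4D^2)$. So for large $D$ and $\Delta$,
\[
Rh\ge(1-\eta)D-1-2h\ge(1-2\eta)D,\qquad nK\ge(1-2\eta)h\log(\Delta/4)-4b\ge(1-3\eta)h\log\Delta .
\]
In particular $R,n\geq1$, and
\begin{equation}\label{eq:Rn}
Rn\ge(1-5\eta)\frac{D\log\Delta}{K},\qquad 4Rw^{-\xi}\le\frac1D .
\end{equation}
Minimality of $h$ gives $w\le\kappa\max\{\kappa^{1/\eta},(4D^2)^{1/\xi}\}$. Parts 1 and 2 of Lemma~\ref{lem:network} now give the claims on size, degree and connectivity. The deadline of tree $0$ is $0$, which gives statement~2. By parts 3 and 4 of that lemma, the views of $i$ through round $Rn$ differ only in that the pair of records has law $\mu\otimes\mu'$ or $\mu'\otimes\mu$. Statement~3 follows from \eqref{eq:Rn}.
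\end{proof}

\begin{remark}[The cost of sleepers]
If all malicious agents are known to be active from the start, the two costs add. Each agent can sum the scores of each in-neighbor for $s$ rounds and compare the sum with $sK/2$. By \eqref{eq:M} and \eqref{eq:L}, all these tests are correct with probability at least $1-\delta$ for some $s=O_b(\log(N/\delta)/K)$. Flooding identifiers over the accepted links then reveals $\LL$ in $D$ more rounds. On the networks of Theorem~\ref{thm:hard} this takes $D+O_{\eta,b}(\log(D\Delta/\delta)/K)$ rounds. With sleepers, about $D\log\Delta/K$ rounds are needed, even to identify an attacker that has been active from the first round.
\end{remark}

\begin{theorem}[Optimal revocation delay]\label{thm:main}
For each $\eta\in(0,1)$ there is $C=C(\eta,b)$ such that, for all $D,\Delta\ge C$ and all $\delta,\varepsilon\in(0,1/4]$,
\[
(1-\eta)\,\frac{D\log\Delta+\log(1/\delta)}{K}\ \le\ T^*(D,\Delta)\ \le\ (1+\eta)\,\frac{D\log\Delta+\log(1/\delta)}{K}+\frac{C\log(1/\varepsilon)}{K}.
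\]
The upper bound is attained by the protocol \eqref{eq:y}--\eqref{eq:o}. The lower bound holds on a graph with at most $(D\Delta)^C$ agents.
\end{theorem}

\begin{proof}
For the upper bound, run the protocol with a parameter $\eta'$ satisfying $(1-\eta')^{-2}\le1+\eta/2$. Use $d\le D$, $d_{u_k}\le\Delta$ and $K\le4b$ in \eqref{eq:T}. Theorem~\ref{thm:protocol} gives an integer delay $T$ with
\[
KT\le(1+\eta/2)\big(D\log\Delta+\log(1/\delta)\big)+C'\big(D+\log(1/\varepsilon)\big),
\]
where $C'$ depends only on $\eta$ and $b$. For large $\Delta$ we have $C'D\le(\eta/2)D\log\Delta$.

For the lower bound, it suffices to take $\eta<1/8$ and obtain the factor $1-6\eta$. Use binary observations and the network from the proof of Theorem~\ref{thm:hard}. Put
\[
z=\log\frac1{4\delta}\ge0,\qquad n'=\Big\lfloor\frac{(z-b/\eta)_+}{(1+\eta)K}\Big\rfloor,\qquad t=Rn+n'.
\]
Suppose that some protocol has delay $T\le t$, and let $\mathcal A$ be the event that $i$ trusts $q_1$ at time $t$. Averaging Definition~\ref{def:delay} over the chosen leaves gives $\Pr_{\mathsf S_1}(\mathcal A)\ge3/4$. In $\mathsf S_0$ we have $\LL=\{i\}$, which satisfies Assumption~\ref{as:graph}, and $\tau_{q_1}=0$. Hence $\Pr_{\mathsf S_0}(\mathcal A)\le\delta$.

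Let $\Pr'$ be the law obtained from $\mathsf S_0$ by drawing from $P_\LL$ the $n'$ observations that $i$ makes of $H_1$ in rounds $Rn+1,\dots,t$. Through round $t$, it differs from $\mathsf S_1$ only in the law of the record of $H_1$. By Lemma~\ref{lem:network} and \eqref{eq:Rn}, $\Pr'(\mathcal A)\ge3/4-1/D\ge5/8$. The density of $\Pr'$ with respect to $\Pr_{\mathsf S_0}$ is $e^S$, where $S$ is the sum of the scores of these $n'$ observations.

Under $\Pr'$, the sum $S$ has mean $n'K$ and variance at most $n'bK$. If $n'\ge1$, then
\[
n'K+2\sqrt{n'bK}\le(1+\eta)n'K+b/\eta\le z,
\]
so $\Pr'(S>z)\le1/4$ by Chebyshev's inequality. This bound is trivial if $n'=0$. Therefore
\[
{\Pr}_{\mathsf S_0}(\mathcal A)\ge e^{-z}\,{\Pr}'(\mathcal A\cap\{S\le z\})\ge4\delta\cdot\tfrac38>\delta,
\]
a contradiction. So every delay satisfies $T\ge Rn+n'+1$, and \eqref{eq:Rn} gives
\[
KT\ge(1-5\eta)D\log\Delta+(1-\eta)\log(1/\delta)-\log4-b/\eta .
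\]
For large $D$ this is at least $(1-6\eta)(D\log\Delta+\log(1/\delta))$.
\end{proof}

Theorem~\ref{thm:main} concerns the worst graph. The last theorem applies to each graph separately. Its form resembles the Lieb--Robinson bound on the propagation of signals in spin systems \cite{lr}.

\begin{theorem}[A speed limit on every graph]\label{thm:cone}
Let the observations be binary and let $G$ have in-degrees at most $\Delta$. Let $q\in\MM$ be at directed distance at least $d\ge1$ from every agent of $\LL$, meaning that every path from $q$ to $\LL$ has at least $d$ links. For every protocol and every integer $\nu\ge0$, there is an adversary with $\tau_q=\nu$ such that the following holds for all $t\ge0$. The joint view of the legitimate agents through round $\nu+t$ is within total variation distance
\[
2|\LL|\exp\big(93\,\Delta^2Kt-d\big)
\]
of their joint view in the execution in which no agent is ever active.
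\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cover} to each sequence $\alpha^\MM_e$, with independent coins. This gives sequences $\tilde\alpha_e$ and independent times $\sigma_e\ge1$. We first describe an idealized attack in which any agent may be activated. Let
\[
\tau_u=\nu+\min_{\pi:\,q\to u}\ \sum_{e\in\pi}\sigma_e ,
\]
where the minimum is over directed paths. Thus $\tau_q=\nu$, and $\tau_u=\min_{(j,u)\in E}(\tau_j+\sigma_{(j,u)})$ for $u\ne q$. Whether $\tau_u\le s$ is known at the end of round $s$, so the attack uses no future information.

Define the \emph{row} of a link $e=(j,u)$ to be $\alpha^\LL_e(1),\dots,\alpha^\LL_e(\tau_j)$ followed by $\tilde\alpha_e$. Every agent runs the protocol with the rows of its in-links as its observations. In rounds before $\tau_u$, the rows into $u$ agree with its true observations. Its messages through round $\tau_u$ are therefore those of a clean agent, as the model requires.

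We claim that the rows are independent sequences of independent $P_\LL$ values. Select the agents one at a time in the order of Dijkstra's algorithm from $q$, breaking ties by a fixed rule. When $j$ is selected, reveal both sequences and the coins of all its out-links. The information revealed earlier determines $j$ and $\tau_j$, and the newly revealed randomness is independent of it. By Lemma~\ref{lem:cover}, the new rows are then conditionally independent, each with law $P_\LL^{\otimes\mathbb N}$. For bounded positive functions $f_e$, the product of $f_e(\text{row of }e)/\int f_e\,dP_\LL^{\otimes\mathbb N}$ over revealed links is consequently a martingale. Its final value has mean $1$, which proves the claim. The execution on the rows thus has exactly the law of the execution with no active agent.

The actual adversary applies these rules at the malicious agents only. If the idealized time $\tau_i$ exceeds $\nu+t$ for every $i\in\LL$, then the two attacks coincide through round $\nu+t$, and the legitimate views are those of the execution on the rows. So the total variation distance is at most the probability that some path from $q$ to $\LL$ has $\sum_e\sigma_e\le t$.

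For $s=93\Delta^2K$, part~3 of Lemma~\ref{lem:cover} gives
\[
\EE e^{-s\sigma_e}\le\int_0^\infty se^{-sx}\,4\sqrt{xK}\,dx=\sqrt{\frac{4\pi}{93}}\cdot\frac1\Delta\le\frac1{e\Delta}.
\]
At most $|\LL|\Delta^k$ paths of length $k$ end in $\LL$, and those that start at $q$ have $k\ge d$. By Markov's inequality, the probability in question is at most $|\LL|e^{st}\sum_{k\ge d}e^{-k}\le2|\LL|e^{st-d}$.
\end{proof}

\begin{corollary}[Networks of bounded degree]\label{cor:every}
Let $G$ be any strongly connected graph with diameter $D\ge2$ and in-degrees at most $\Delta$. There is a constant $C_b$ depending only on $b$ such that, for all $\delta,\varepsilon\in(0,1/4]$,
\[
\frac{D-\log4}{93\,\Delta^2K}\ \le\ T^*_G(D)\ \le\ C_b\,\frac{D\log(2\Delta)+\log(1/(\delta\varepsilon))}{K}.
\]
In particular, $T^*_G(D)=\Theta(D/K)$ when $\Delta$, $b$, $\delta$ and $\varepsilon$ are fixed.
\end{corollary}

\begin{proof}
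The upper bound is Theorem~\ref{thm:protocol} with $\eta=1/2$. For the lower bound, take $q$ and $i$ such that the distance from $q$ to $i$ is $D$, and take a protocol with delay $T$. If $\LL=V$, then $i$ trusts $q$ at time $T$ with probability at least $3/4$. If $\LL=\{i\}$ and the adversary of Theorem~\ref{thm:cone} acts with $\nu=0$, this probability is at most $1/4$. Hence $1/2\le2\exp(93\Delta^2KT-D)$.
\end{proof}

\section{Conclusion}

When any number of agents may be sleepers, evidence about a distant agent has to be earned again at each hop. For independent observations with known means and permanent activations, the worst-case price is $(1+o(1))\log\Delta/K$ rounds per hop as the degree and the diameter grow, and a recursion on one number per link and target attains it. On every strongly connected network of bounded in-degree the price is of order $1/K$ per hop.

Several questions remain open. The leading constant is established only for the worst graph, and on an individual graph the per-hop bounds differ by a factor of order $\Delta^2\log(2\Delta)$. The term $D\log\Delta/K$ is necessary even when every malicious agent has a legitimate observer, but our proofs of the term $\log(1/\delta)/K$ and of Corollary~\ref{cor:every} use scenarios without that property. We have also not treated a known bound on the number of sleepers, or attackers that switch off again as in \cite{aydin}.

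\begin{thebibliography}{99}
\small

\bibitem{heartbeat} M. K. Aguilera, W. Chen, and S. Toueg. Heartbeat: A timeout-free failure detector for quiescent reliable communication. In \emph{Workshop on Distributed Algorithms}, 1997.

\bibitem{aydin} O. E. Akg\"un, S. Ayd{\i}n, S. Gil, and A. Nedi\'c. Multi-agent trustworthy consensus under random dynamic attacks. arXiv:2504.07189, 2025.

\bibitem{source} O. E. Akg\"un, A. K. Day{\i}, S. Gil, and A. Nedi\'c. Learning trust over directed graphs in multiagent systems. arXiv:2212.02661, 2022.

\bibitem{amp} N. Alon, E. Mossel, and R. Pemantle. Distributed corruption detection in networks. arXiv:1505.05637, 2015.

\bibitem{alweiss} R. Alweiss. Noisy corruption detection. arXiv:1908.07493, 2019.

\bibitem{bayraktar} E. Bayraktar and L. Lai. Byzantine fault tolerant distributed quickest change detection. arXiv:1306.2086, 2013.

\bibitem{dayi} A. K. Day{\i}, O. E. Akg\"un, S. Gil, M. Yemini, and A. Nedi\'c. Fast distributed optimization over directed graphs under malicious attacks using trust. arXiv:2407.06541, 2024.

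\bibitem{fellouris} G. Fellouris, E. Bayraktar, and L. Lai. Efficient Byzantine sequential change detection. arXiv:1609.02661, 2016.

\bibitem{gil} S. Gil, S. Kumar, M. Mazumder, D. Katabi, and D. Rus. Guaranteeing spoof-resilient multi-robot networks. \emph{Autonomous Robots}, 41, 2017.

\bibitem{glynn} P. W. Glynn and W. Whitt. Departures from many queues in series. \emph{Annals of Applied Probability}, 1, 1991.

\bibitem{huang} Y.-C. Huang, Y.-J. Huang, and S.-C. Lin. Asymptotic optimality in Byzantine distributed quickest change detection. arXiv:1909.02686, 2019.

\bibitem{ingster} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{dynatrust} Y. Li, Q. Hu, Y. Zhang, L. Quan, J. Yu, and J. Wang. DynaTrust: Defending multi-agent systems against sleeper agents via dynamic trust graphs. arXiv:2603.15661, 2026.

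\bibitem{lr} E. H. Lieb and D. W. Robinson. The finite group velocity of quantum spin systems. \emph{Communications in Mathematical Physics}, 28, 1972.

\bibitem{lorden} G. Lorden. Procedures for reacting to a change in distribution. \emph{Annals of Mathematical Statistics}, 42, 1971.

\bibitem{crowd} F. Mallmann-Trenn, M. Cavorsi, and S. Gil. Crowd vetting: Rejecting adversaries via collaboration with application to multi-robot flocking. arXiv:2012.06291, 2020.

\bibitem{ny} A. Nikeghbali and M. Yor. Doob's maximal identity, multiplicative decompositions and enlargements of filtrations. \emph{Illinois Journal of Mathematics}, 50, 2006.

\bibitem{page} E. S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.

\bibitem{rs} S. Rajagopalan and L. Schulman. A coding theorem for distributed computation. In \emph{ACM Symposium on Theory of Computing}, 1994.

\bibitem{williams} D. Williams. Path decomposition and continuity of local time for one-dimensional diffusions, I. \emph{Proceedings of the London Mathematical Society}, 28, 1974.

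\bibitem{yemini} M. Yemini, A. Nedi\'c, A. Goldsmith, and S. Gil. Characterizing trust and resilience in distributed consensus for cyberphysical systems. arXiv:2103.05464, 2021.

\bibitem{zou} S. Zou, V. V. Veeravalli, J. Li, and D. Towsley. Quickest detection of dynamic events in networks. arXiv:1807.06143, 2018.

\end{thebibliography}
\end{document}
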